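# A SHORT PROOF OF THE LIMIT THEORY OF EMPIRICAL LIKELIHOOD FOR RANDOM SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Adusumilli and Otsu on the sieve empirical likelihood test for the Aumann expectation of a random compact convex set. One least squares regression bounds the likelihood ratio from both sides, and Lindeberg's replacement argument gives the limit law. No Lagrange multipliers, empirical processes or U-statistics are used. For i.i.d. sets whose norms have four moments, we obtain the null distribution, consistency (for a dense sieve) and local power when the number $k$ of directions diverges and $k^4\phi_k^{-2}/n\to0$, where $\phi_k$ is the smallest eigenvalue of the variance matrix. This is weaker than the original rate condition. Under the original assumptions, we also reprove the companion theorems on marked empirical likelihood, using a textbook functional central limit theorem, and on estimated nuisance parameters, correcting one misprinted normalization.

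## 1. Introduction

Most analyses of empirical likelihood since Owen (1988) follow the same plan. One shows that the constraints are feasible, passes to the Lagrange multiplier, proves that the multiplier is small, and expands the likelihood around zero. When the number of constraints grows, a central limit theorem for quadratic forms is added. See Owen (2001), Hjort, McKeague and van Keilegom (2009) and Chen, Peng and Qin (2009).

Adusumilli and Otsu (2014), hereafter AO, applied this plan to the mean of a random set. We take as their main theorem the limit theorem for the sieve statistic, their Theorem 2. Its proof uses two Donsker arguments, a localization of the multiplier, an adaptation of the expansion of Hjort, McKeague and van Keilegom (2009), and a central limit theorem for degenerate U-statistics (de Jong and Bierens, 1994). Much of the work is then repeated for local alternatives.

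The purpose of this paper is to give a simpler proof. Regress the constant 1 on the moment functions. The residuals, once normalized, are feasible weights and bound the statistic from above. The fitted values bound it from below, and the two bounds agree to second order. The maximizing weights are never examined. After standardization, what remains is the squared length of a sum of independent vectors. The relevant test functions have third derivatives bounded independently of the dimension, so the summands can be replaced by Gaussian ones. The null and the local alternatives are handled together, and the only limit theorem needed is the normal approximation to $\chi^2_k$.

The closest earlier treatment in growing dimension is Peng and Schick (2013). Their Lemma 5.2 is also a deterministic quadratic approximation. It is proved by establishing a convex hull condition, bounding the multiplier, linearizing its equation and expanding the likelihood. The limit of the quadratic form is obtained separately, by martingale methods (Peng and Schick, 2018). They already reach $k^4/n\to0$ for standardized moment functions under a fourth moment condition, so we claim no advance on the general theory of growth rates. Shen and Xu (2026) reach much faster growth under sub-Gaussian assumptions, again through the multiplier.

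Our ingredients have precedents. The normalized residuals are the Euclidean likelihood weights (Owen, 2001). In fixed dimension, Duchi, Glynn and Namkoong (2021) work directly with the weights, and Namkoong (2026) pairs a linear tilt of the weights with a conjugate lower bound. The replacement argument is due to Lindeberg (1922). For Gaussian approximation of quadratic forms in growing dimension, see Pouzo (2014), who uses that argument, and Xu, Zhang and Wu (2014). Our contribution is the finite-sample form of the two-sided bound, which involves neither the dimension nor eigenvalues, and the short proofs that result.

Section 2 treats a fully specified hypothesis and Section 3 allows for nuisance parameters. Theorems 1–4 correspond to those with the same numbers in the 2014 version of AO. We do not revisit their bootstrap procedures or examples. The proofs are in the Appendix. A reader interested only in the main theorem needs A.1, A.3 and A.4.

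## 2. Prototype

Let $X_1,\dots,X_n$ be i.i.d. random non-empty compact convex subsets of $\mathbb R^d$, and let $\Theta_0$ be a non-random set of the same kind. Write $\|A\|_H=\sup_{a\in A}\|a\|$ and $s(A,p)=\sup_{a\in A}p'a$ for $p$ in the unit sphere $\mathbb S^{d-1}$. Put
$$m_i(p)=s(X_i,p)-s(\Theta_0,p),\qquad B_i=\|X_i\|_H+\|\Theta_0\|_H .$$
By the Cauchy–Schwarz inequality,
$$|m_i(p)|\le B_i,\qquad |m_i(p)-m_i(q)|\le B_i\|p-q\|. \tag{1}$$
When $E[B_i]<\infty$, the hypothesis that the Aumann expectation of $X_i$ equals $\Theta_0$ is equivalent (Molchanov, 2005) to
$$H_0:\ E[m_i(p)]=0\ \text{ for all }p\in\mathbb S^{d-1}.$$
We use only this form. The alternative $H_1$ is a fixed distribution violating $H_0$.

Under local alternatives, the law of the data or the hypothesized set must move with $n$. We allow either, with the usual reading of the assumptions. Moment bounds and the bound on $\|\Theta_0\|_H$ hold uniformly in $n$, and in Theorems 1 and 3 the covariances converge to those that define the limit.

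A bar over a vector denotes a sample mean, matrices carry the operator norm, and "w.p.a.1" means with probability approaching one. We set $\log x=-\infty$ for $x\le0$ and $\inf\emptyset=\infty$. For $x_1,\dots,x_n\in\mathbb R^k$, minus twice the log empirical likelihood ratio is
$$\mathcal L(x_1,\dots,x_n)=\inf\Big\{-2\sum_{i}\log(nw_i)\ \Big|\ w_i>0,\ \sum_i w_i=1,\ \sum_i w_ix_i=0\Big\}.$$

**Lemma 1.** *Let $x_1,\dots,x_n\in\mathbb R^k$ and $\mathcal L=\mathcal L(x_1,\dots,x_n)$.*

**(i):** *$\mathcal L\ge2\sum_i\log(1+\gamma'x_i)$ for every $\gamma\in\mathbb R^k$.*

**(ii):** *Suppose $\hat V=n^{-1}\sum_ix_ix_i'$ is invertible. Put $t_i=\bar x'\hat V^{-1}x_i$ and $Q=n\bar x'\hat V^{-1}\bar x$. Then $Q=\sum_it_i^2$, and if $\max_i|t_i|\le1/2$,*
$$|\mathcal L-Q|\le2\sum_i|t_i|^3 .$$

The $t_i$ are the fitted values in the regression of 1 on $x_i$.

### 2.1. Limit theory for marked empirical likelihood

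The marked statistic treats one direction at a time:
$$K_n=\sup_{p\in\mathbb S^{d-1}}\mathcal L(m_1(p),\dots,m_n(p)).$$
Let $Z$ be the centered Gaussian process with the covariance kernel of $s(X_i,\cdot)$, and let $\sigma^2(p)=E[Z(p)^2]$.

**Theorem 1.** *Assume $E[\|X_i\|_H^\xi]<\infty$ for some $\xi>2$, and $\inf_p\sigma^2(p)>0$.*

**(i):** *Under $H_0$, $K_n\xrightarrow{d}\sup_pZ(p)^2/\sigma^2(p)$.*

**(ii):** *Under $H_1$, $K_n\xrightarrow{p}\infty$.*

**(iii):** *If $E[m_i(p)]=n^{-1/2}\eta(p)$ for a continuous function $\eta$, then $K_n\xrightarrow{d}\sup_p\{Z(p)+\eta(p)\}^2/\sigma^2(p)$.*

### 2.2. Limit theory for sieve empirical likelihood

Take non-random directions $p_1,\dots,p_k$, which like $k$ may depend on $n$. We assume that they become dense, in that the distance from each point of the sphere to $\{p_1,\dots,p_k\}$ tends to zero. This is needed only for consistency. Define
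$$m_i=(m_i(p_1),\dots,m_i(p_k))',\quad V_k=\mathrm{Var}(m_i),\quad \phi_k=\lambda_{\min}(V_k),\quad L_n=\mathcal L(m_1,\dots,m_n).$$
For a function $\eta$ on the sphere, let $\eta_k=(\eta(p_1),\dots,\eta(p_k))'$, assumed non-zero. The main theorem is the following.

**Theorem 2.** *Assume $E[\|X_i\|_H^4]<\infty$, $k\to\infty$ and $k^4\phi_k^{-2}/n\to0$.*

**(i):** *Under $H_0$, $(L_n-k)/\sqrt{2k}\xrightarrow{d}N(0,1)$.*

**(ii):** *Under $H_1$, $(L_n-k)/\sqrt{2k}\xrightarrow{p}\infty$.*

**(iii):** *If $E[m_i(p)]=a_n\eta(p)$ with $a_n=k^{1/4}/\sqrt{n\eta_k'V_k^{-1}\eta_k}$, then $(L_n-k)/\sqrt{2k}\xrightarrow{d}N(2^{-1/2},1)$.*

AO assume $\xi\ge4$ moments and $(k^5\phi_k^{-6})^{\xi/(\xi-2)}/n\to0$. Since $\phi_k\le E[B_i^2]$ is bounded, their assumptions imply ours. At $\xi=4$ their condition reads $k^{10}\phi_k^{-12}/n\to0$.

The probabilistic part of the proof is the next lemma.

**Lemma 2.** *For each $n$, let $Y_1,\dots,Y_n$ be i.i.d. in $\mathbb R^k$ with $\mathrm{Var}(Y_i)=I$. Put*
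$$\delta=\sqrt nE[Y_i],\quad\kappa=E[\|Y_i\|^4],\quad S=\sqrt n\bar Y,\quad\hat\Sigma=n^{-1}\sum_iY_iY_i'.$$
*If $k\to\infty$, $k^2\kappa/n\to0$ and $\|\delta\|^2/\sqrt k\to\theta<\infty$, then*
$$\|\hat\Sigma-I\|=o_p(k^{-1/2}),\qquad\frac{\|S\|^2-k}{\sqrt{2k}}\xrightarrow{d}N(\theta/\sqrt2,1).$$

## 3. Generalization: Nuisance parameters

Now let the hypothesized set be $\Theta_0(\nu)$, where $\nu=h(E[z_i])$ is estimated by $\hat\nu=h(\bar z)$. We define $m_i(p)$, $B_i$, $H_0$ and $H_1$ as before, with $\Theta_0=\Theta_0(\nu)$. The observable moment functions are
$$g_i(p)=m_i(p)-\Delta(p),\qquad\Delta(p)=s(\Theta_0(\hat\nu),p)-s(\Theta_0(\nu),p).$$
The following consists of the parts of AO's Assumption N that we need.

**Assumption N.** *The pairs $(X_i,z_i)$ are i.i.d., and $h$ is differentiable at $E[z_i]$ with Jacobian $J$. There is a function $G(p;\nu)$, continuous in $p$, such that*
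$$\sup_p|\Delta(p)-G(p;\nu)'(\hat\nu-\nu)|=o_p(n^{-1/2}).$$

Under local alternatives we keep $h$ and $E[z_i]$ fixed and take $\|z_i\|^2$ to be uniformly integrable. If the family $\Theta_0(\cdot)$ moves with $n$, the assumptions on it hold uniformly and $G(\cdot;\nu)$ converges uniformly.

Let $K_n(\hat\nu)$ be $K_n$ computed from $g_i(p)$. Let $(Z,\zeta)$ be centered Gaussian with the covariances of $(s(X_i,\cdot),Jz_i)$, and put $\tilde Z(p)=Z(p)-G(p;\nu)'\zeta$.

**Theorem 3.** *Add Assumption N and $E[\|z_i\|^2]<\infty$ to the assumptions of Theorem 1. Then (i)–(iii) of that theorem hold for $K_n(\hat\nu)$, with $\tilde Z$ in place of $Z$ in the numerators and the same $\sigma^2(p)$.*

For the sieve test, AO add a penalty that restores studentization. Let $\hat J$ be the Jacobian of $h$ at $\bar z$, and define
$$\dot g_i(p)=m_i(p)-G(p;\nu)'J(z_i-E[z_i]),\qquad\hat g_i(p)=g_i(p)-G(p;\hat\nu)'\hat J(z_i-\bar z).$$
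Let $g_i,\dot g_i,\hat g_i$ be the vectors of values at $p_1,\dots,p_k$, and put
$$\dot V_k=\mathrm{Var}(\dot g_i),\qquad\hat V_k=n^{-1}\sum_ig_ig_i',\qquad\bar V_k=n^{-1}\sum_i\hat g_i\hat g_i'.$$
Write $\dot\phi_k=\lambda_{\min}(\dot V_k)$ and $\bar\phi_k=\lambda_{\min}(\bar V_k)$. The statistic is
$$L_n(\hat\nu)=\sup_{\|\gamma\|\le R_n}F_n(\gamma),\qquad F_n(\gamma)=2\sum_i\log(1+\gamma'g_i)-n\gamma'(\bar V_k-\hat V_k)\gamma,$$
where $R_n=C\bar\phi_k^{-3/2}\sqrt{k/n}$. Here $C$ is any positive constant. More generally, $C$ may be a statistic that is bounded away from zero and is $O_p(\bar\phi_k^{-1/2})$, the order of the lower bound on $C$ that AO mention.

**Theorem 4.** *Let Assumption N hold, with $E[\|X_i\|_H^4+\|z_i\|^4]<\infty$. Suppose that $h$ is differentiable near $E[z_i]$, and that $s(\Theta_0(\cdot),p)$ has gradient $G(p;\cdot)$ in a neighborhood of $\nu$ not depending on $p$. In these neighborhoods, suppose that*
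$$\|\nabla h(w)-\nabla h(E[z_i])\|\le M\|w-E[z_i]\|^\alpha,\qquad\sup_p\|G(p;\tilde\nu)-G(p;\nu)\|\le M\|\tilde\nu-\nu\|^\alpha \tag{2}$$
*for some $M$ and some $\alpha\ge2/5$. If $k\to\infty$ and $k^5\dot\phi_k^{-6}/n\to0$, then (i)–(iii) of Theorem 2 hold for $L_n(\hat\nu)$, with $a_n=k^{1/4}/\sqrt{n\eta_k'\dot V_k^{-1}\eta_k}$ in (iii).*

AO require $\alpha\ge2/3$, $\xi\ge4$ moments of $\|X_i\|_H$, and $(k^5\dot\phi_k^{-6})^{\xi/(\xi-2)}/n\to0$, which imply our conditions.

**Remark 1.** The formula for $a_n$ in AO's Theorem 4 (iii) has $\dot V_k$ in place of $\dot V_k^{-1}$. This is a misprint. Their proof uses the inverse, as does their Theorem 2 (iii), and we prove the corrected statement.

## Appendix A. Mathematical Appendix

Let $\rho(x)=2\log(1+x)-2x+x^2$. Since $\rho(0)=0$ and $\rho'(x)=2x^2/(1+x)$ for $x>-1$,
$$\rho(x)\le2|x|^3\ \text{ for all }x,\qquad|\rho(x)|\le2|x|^3\ \text{ for }|x|\le1/2. \tag{3}$$
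Also, if $E[B_i^\xi]$ is bounded for some $\xi>2$, Markov's inequality and a union bound give
$$n^{-1}\sum_iB_i^2=O_p(1),\qquad\max_iB_i=o_p(\sqrt n). \tag{4}$$

### A.1. Proof of Lemma 1

*Proof of (i).* We may assume that all $1+\gamma'x_i$ are positive. For any feasible $w$, the inequality $\log y\le y-1$ gives
$$\sum_i\log\{nw_i(1+\gamma'x_i)\}\le n\sum_iw_i(1+\gamma'x_i)-n=0 .$$
Rearrange and take the infimum over $w$.

*Proof of (ii).* The definition of $t_i$ gives
$$\sum_i(1-t_i)x_i=0,\qquad\sum_it_i=\sum_it_i^2=Q.$$
If $\max_i|t_i|\le1/2$, the weights $w_i=(1-t_i)/(n-Q)$ are therefore feasible. Use them for an upper bound, and use (i) with $\gamma=\hat V^{-1}\bar x$ for a lower bound:
$$2\sum_i\log(1+t_i)\le\mathcal L\le-2\sum_i\log(1-t_i)+2n\log(1-Q/n).$$
The last term is at most $-2Q$. Substituting $2\log(1+x)=2x-x^2+\rho(x)$ yields
$$Q+\sum_i\rho(t_i)\le\mathcal L\le Q-\sum_i\rho(-t_i),$$
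and (3) finishes the proof. ∎

All four consistency proofs use one further consequence of (3). Suppose that scalars $y_i$ satisfy $\bar y\xrightarrow{p}\mu\ne0$, $n^{-1}\sum_iy_i^2=O_p(1)$ and $\max_i|y_i|=o_p(\sqrt n)$. Put $\lambda=\mathrm{sign}(\mu)/\sqrt n$. Since $|\rho(x)|\le x^2$ for $|x|\le1/2$, w.p.a.1
$$2\sum_i\log(1+\lambda y_i)\ge2\lambda\sum_iy_i-2\lambda^2\sum_iy_i^2=2\sqrt n\{|\mu|+o_p(1)\}. \tag{5}$$

### A.2. Proof of Theorem 1

We use the Jain–Marcus central limit theorem in the following form (van der Vaart and Wellner, 1996, Example 2.11.13). For each $n$, let $m_1(\cdot),\dots,m_n(\cdot)$ be i.i.d. random functions on $\mathbb S^{d-1}$ satisfying (1), with $E[B_i^\xi]$ bounded for some $\xi>2$ and with pointwise convergent covariance kernels. Then $\sqrt n(\bar m-E[\bar m])$ converges weakly, in the uniform norm, to a continuous centered Gaussian process with the limiting kernel. This result is not used for Theorems 2 and 4.

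*Proof of (i) and (iii).* Take $\eta=0$ for (i), and let $\hat V(p)=n^{-1}\sum_im_i(p)^2$. Then
$$\sqrt n\,\bar m\Rightarrow Z+\eta,\qquad\sup_p|\hat V(p)-\sigma^2(p)|=o_p(1),\qquad\sup_{i,p}|m_i(p)|=o_p(\sqrt n). \tag{6}$$
The first statement is the cited theorem, and the third follows from (1) and (4). The second holds at each $p$ by the law of large numbers. It holds uniformly because $\sigma^2$ is continuous and $\hat V$ has Lipschitz constant $2n^{-1}\sum_iB_i^2=O_p(1)$.

By (6), the fitted values $t_i(p)=\bar m(p)m_i(p)/\hat V(p)$ are $o_p(1)$ uniformly in $i$ and $p$. With $Q(p)=n\bar m(p)^2/\hat V(p)$, Lemma 1 (ii) gives, w.p.a.1,
$$\Big|K_n-\sup_pQ(p)\Big|\le2\sup_{i,p}|t_i(p)|\,\sup_pQ(p)=o_p(1).$$
The continuous mapping theorem and (6) give the limit of $\sup_pQ(p)$.

*Proof of (ii).* Choose $p^*$ with $E[m_i(p^*)]\ne0$, and apply Lemma 1 (i) and (5) to $y_i=m_i(p^*)$. ∎

### A.3. Proof of Lemma 2

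Note that $\kappa\ge(E\|Y_i\|^2)^2\ge k^2$, so $k^4/n\to0$. Summing the variances of the entries of $\hat\Sigma$ gives $E\|\hat\Sigma-E[\hat\Sigma]\|^2\le\kappa/n=o(k^{-2})$. Also $\|E[\hat\Sigma]-I\|=\|\delta\|^2/n=o(k^{-1})$. This proves the first claim.

For the second, let $u(x)=(\|x\|^2-k)/\sqrt{2k}$. If $N\sim N(0,I)$, then
$$u(\delta+N)=\frac{\|N\|^2-k}{\sqrt{2k}}+\frac{\|\delta\|^2}{\sqrt{2k}}+\frac{2\delta'N}{\sqrt{2k}}\xrightarrow{d}N(\theta/\sqrt2,1),$$
because $\|N\|^2\sim\chi^2_k$ and the last term has variance $2\|\delta\|^2/k\to0$. It thus suffices to show that $E[f(S)]-E[f(\delta+N)]\to0$ for $f=\psi\circ u$, where $\psi$ is any smooth function with compact support.

For large $k$, the support of $f$ lies in the ball $\|x\|\le2\sqrt k$. On this ball, the derivatives of $u$ along any unit vector satisfy $|u'|\le3$, $|u''|\le2$ and $u'''=0$. Hence the third directional derivatives $\psi'''u'^3+3\psi''u'u''$ of $f$ are bounded everywhere by a constant $K$ that does not depend on $k$.

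Write $S=\delta+n^{-1/2}\sum_iU_i$ with $U_i=Y_i-E[Y_i]$. Replace the $U_i$ one at a time by independent $N(0,I)$ vectors. At each step, expand $f$ to second order in the summand being replaced. That summand and its replacement are independent of the other summands and have the same mean and variance, so only the Taylor remainders contribute. Adding the $n$ steps,
$$|E[f(S)]-E[f(\delta+N)]|\le\frac{K(E\|U_1\|^3+E\|N\|^3)}{6\sqrt n}=O\big(\sqrt{k\kappa/n}\big)\to0 .$$
Here we used the Cauchy–Schwarz inequality with $E\|U_1\|^2=E\|N\|^2=k$, $E\|U_1\|^4\le16\kappa$ and $E\|N\|^4\le3k^2\le3\kappa$. ∎

### A.4. Proof of Theorem 2

*Proof of (i) and (iii).* Put $Y_i=V_k^{-1/2}m_i$. This leaves the constraints unchanged, so $L_n=\mathcal L(Y_1,\dots,Y_n)$. By (1), $\kappa\le k^2\phi_k^{-2}E[B_i^4]$, and hence $k^2\kappa/n\to0$. Moreover, $\delta=0$ in (i), and $\|\delta\|^2=na_n^2\eta_k'V_k^{-1}\eta_k=\sqrt k$ in (iii). Lemma 2 therefore applies with $\theta=0$ or $\theta=1$. In particular, $\|S\|^2=O_p(k)$ and $\|\hat\Sigma^{-1}-I\|=o_p(k^{-1/2})$.

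The quantities in Lemma 1 (ii) are $Q=S'\hat\Sigma^{-1}S$ and $t_i=n^{-1/2}S'\hat\Sigma^{-1}Y_i$. They satisfy
$$Q=\|S\|^2+o_p(\sqrt k),\qquad\sum_it_i^4\le\frac{\|\hat\Sigma^{-1}S\|^4}{n^2}\sum_i\|Y_i\|^4=O_p(k^2\kappa/n)=o_p(1).$$
So w.p.a.1 we have $\max_i|t_i|\le1/2$ and, by the Cauchy–Schwarz inequality,
$$|L_n-Q|\le2\sum_i|t_i|^3\le2\Big(Q\sum_it_i^4\Big)^{1/2}=o_p(\sqrt k).$$
Thus $L_n=\|S\|^2+o_p(\sqrt k)$, and Lemma 2 gives both limits.

*Proof of (ii).* Choose $p^*$ with $\mu=E[m_i(p^*)]\ne0$, and sieve points $p_j\to p^*$, where $j$ depends on $n$. By (1), (4) and Chebyshev's inequality, $y_i=m_i(p_j)$ satisfies the conditions of (5). Lemma 1 (i) with $\gamma=\lambda e_j$, where $e_j$ is the $j$-th unit vector, gives $L_n\ge2\sqrt n\{|\mu|+o_p(1)\}$. Since $\phi_k$ is bounded, $k=o(\sqrt n)$, and the claim follows. ∎

### A.5. Proof of Theorem 3

By Assumption N and the delta method, uniformly in $p$,
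$$\sqrt n\,\Delta(p)=G(p;\nu)'J\sqrt n(\bar z-E[z_i])+o_p(1).$$
In particular, $\sup_p|\Delta(p)|=O_p(n^{-1/2})$.

*Proof of (i) and (iii).* The pair $(\sqrt n\,\bar m,\ J\sqrt n(\bar z-E[z_i]))$ converges weakly to $(Z+\eta,\zeta)$. Indeed, each component is tight, and the finite-dimensional laws converge by the Lindeberg–Feller theorem. Hence $\sqrt n\,\bar g\Rightarrow\tilde Z+\eta$. Subtracting a uniformly $o_p(1)$ term from $m_i(p)$ does not affect the other two statements in (6). The argument following (6) now applies to $g_i(p)$.

*Proof of (ii).* Apply Lemma 1 (i) and (5) to $y_i=g_i(p^*)$, with $p^*$ as in A.2. ∎

### A.6. Proof of Theorem 4

We begin with three facts that hold under all the hypotheses considered. First, by (1),
$$\|g_i\|\le\sqrt k\,\{B_i+\sup_p|\Delta(p)|\},\qquad\|\dot g_i\|\le\sqrt k\,\dot B_i, \tag{7}$$
where $\dot B_i=B_i+\sup_p\|J'G(p;\nu)\|\,\|z_i-E[z_i]\|$ has a bounded fourth moment.

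Second, $\dot\phi_k\to0$. Indeed, by compactness there are indices $j\ne l$, depending on $n$, with $\|p_j-p_l\|\to0$. By (1) and the uniform continuity of $G(\cdot;\nu)$,
$$2\dot\phi_k\le\mathrm{Var}\{\dot g_i(p_j)-\dot g_i(p_l)\}\to0.$$

Third, we may take $\alpha=2/5$ in (2). Since $\bar z-E[z_i]$ and $\hat\nu-\nu$ are $O_p(n^{-1/2})$, the mean value theorem gives
$$\Delta(p)=G(p;\nu)'J(\bar z-E[z_i])+O_p(n^{-7/10}),\qquad G(p;\hat\nu)'\hat J=G(p;\nu)'J+O_p(n^{-1/5}),$$
uniformly in $p$. Substituting in the definitions of $g_i$, $\dot g_i$ and $\hat g_i$,
$$\sqrt n\sup_p|\bar g(p)-\bar{\dot g}(p)|=O_p(n^{-1/5}),\qquad\sup_p|\hat g_i(p)-\dot g_i(p)|\le O_p(n^{-1/5})(1+\|z_i\|), \tag{8}$$
where the last $O_p$ factor does not depend on $i$.

*Proof of (i) and (iii).* By (7), Lemma 2 applies to $Y_i=\dot V_k^{-1/2}\dot g_i$, exactly as in A.4. Put $\hat Y_i=\dot V_k^{-1/2}\hat g_i$ and $\hat S=\sqrt n\,\dot V_k^{-1/2}\bar g$. By (8),
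$$\|\hat S-S\|+\Big(n^{-1}\sum_i\|\hat Y_i-Y_i\|^2\Big)^{1/2}=O_p\big(\sqrt{k/\dot\phi_k}\;n^{-1/5}\big)=o_p(k^{-1/2}),$$
because $k^5\dot\phi_k^{-5/2}/n\to0$. For unit vectors $v$, the triangle inequality shows that $\{n^{-1}\sum_i(v'\hat Y_i)^2\}^{1/2}$ differs from $(v'\hat\Sigma v)^{1/2}$ by $o_p(k^{-1/2})$, uniformly in $v$. Hence $\|\dot V_k^{-1/2}\bar V_k\dot V_k^{-1/2}-I\|=o_p(k^{-1/2})$. It follows that $\bar\phi_k/\dot\phi_k\xrightarrow{p}1$ and
$$\bar Q:=n\bar g'\bar V_k^{-1}\bar g=\|\hat S\|^2\{1+o_p(k^{-1/2})\}=\|S\|^2+o_p(\sqrt k). \tag{9}$$

It remains to compare $L_n(\hat\nu)$ with $\bar Q$. We approximate the criterion by a quadratic, as in Hjort, McKeague and van Keilegom (2009), but measure the error in relative terms, so that the maximizer need not be located. The penalty cancels $\hat V_k$, leaving
$$F_n(\gamma)=2n\gamma'\bar g-n\gamma'\bar V_k\gamma+\sum_i\rho(\gamma'g_i).$$
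For $\|\gamma\|\le R_n$,
$$2\sum_i|\gamma'g_i|^3\le\varepsilon_n\,n\gamma'\bar V_k\gamma,\qquad\text{where }\ \varepsilon_n=\frac{2R_n}{n\bar\phi_k}\sum_i\|g_i\|^3 .$$
By (7) and $R_n=O_p(\dot\phi_k^{-2}\sqrt{k/n})$, we have $\varepsilon_n=O_p(k^2\dot\phi_k^{-3}/\sqrt n)=o_p(k^{-1/2})$. The first bound in (3) now gives, w.p.a.1,
$$L_n(\hat\nu)\le\sup_\gamma\{2n\gamma'\bar g-(1-\varepsilon_n)n\gamma'\bar V_k\gamma\}=\bar Q/(1-\varepsilon_n).$$

For the lower bound, take $\gamma^*=\bar V_k^{-1}\bar g$, for which $\|\gamma^*\|^2\le\bar Q/(n\bar\phi_k)=O_p(k/(n\dot\phi_k))$. Then
$$\|\gamma^*\|/R_n=O_p(\dot\phi_k)=o_p(1),\qquad\sum_i(\gamma^{*\prime}g_i)^4=O_p(k^4\dot\phi_k^{-2}/n)=o_p(1).$$
So w.p.a.1 the point $\gamma^*$ is admissible and the second bound in (3) applies to every $\gamma^{*\prime}g_i$. This gives $L_n(\hat\nu)\ge F_n(\gamma^*)\ge(1-\varepsilon_n)\bar Q$. Therefore $L_n(\hat\nu)=\bar Q+o_p(\sqrt k)$, and (9) and Lemma 2 give both limits.

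*Proof of (ii).* Take $j$ and $\mu$ as in A.4, and let $\gamma=\lambda e_j$ with $\lambda=\mathrm{sign}(\mu)/\sqrt n$. Since $|\dot g_i(p_j)|\le\dot B_i$, (8) gives $\bar\phi_k\le e_j'\bar V_ke_j=O_p(1)$. Hence $\|\gamma\|=n^{-1/2}\le R_n$ w.p.a.1, and the penalty at $\gamma$ is at most $e_j'\bar V_ke_j=O_p(1)$. Applying (5) to $y_i=g_i(p_j)$ gives $L_n(\hat\nu)\ge2\sqrt n\{|\mu|+o_p(1)\}$. Since $k=o(\sqrt n)$, the claim follows. ∎
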